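# The Dimension Threshold for Optimal Model Averaging in Cox Regression without Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

Model averaging is intended for survival data with more predictors than subjects, when no small Cox model is adequate. Its benchmark is asymptotic optimality: the chosen weights should predict as well as the best weights. We determine the dimensions for which this is possible when the coefficient vector may be dense and the distributions of the predictors and of the censoring time are unknown. The answer is $p\le n^{1+o(1)}$.

In this range we construct a cross-validation process whose end-time, integrated and supremum functionals all yield asymptotically optimal weights. The construction also consistently estimates every regression coefficient, the cumulative baseline hazard and the marginal survival curve, for general sub-Gaussian predictors. It estimates the Taylor coefficients of the population ridge path at infinite penalty and continues the path analytically to zero penalty.

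If $p\ge n^{1+\alpha}$ for some $\alpha>0$, no procedure is uniformly asymptotically optimal, and neither the baseline nor the marginal survival curve can be estimated uniformly consistently. This holds even when the Cox model is true, the predictors are standard normal, and the censoring hazard lies between $1/2$ and $2$.

**Keywords:** Analytic Continuation, Asymptotic Optimality, Censored Data, Cross Validation, Minimax Lower Bound, Model Averaging, Survival Analysis

## 1. Introduction

Genomic studies of survival routinely record more predictors than patients. The theory of Cox (1972) regression for such data mostly assumes that few predictors matter (Huang et al., 2013; Fang et al., 2017). Model averaging offers an alternative: fit many small models and combine them with data-driven weights. Ando and Li (2014, 2017) developed this approach with weights in the unit hypercube. He et al. (2020) brought it to the Cox model. They introduced a quadratic loss process for the integrated intensity and sought weights that minimize its end-time value, its integral or its supremum.

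Whether any method can find such weights is a delicate question, for two reasons. First, the squared martingale residual does not estimate the loss. If $\mu$ is the continuous compensator of the failure counting process $N$, then $\mathbb E\{N(t)\mu(t)\}=\mathbb E\int_0^t\mu\,\mathrm dN=\mathbb E\mu(t)^2/2$. The residual is therefore correlated with $\mu(t)$, contrary to what is used in Lemma 3 of He et al. (2020). Their population criterion gives weight $1/2$ to a sole candidate that equals the truth.

Second, censoring is independent of failure only given *all* the predictors, so it can be informative within every small model. The usual corrections need a good estimate of the censoring distribution (Keleş et al., 2004; Munch and Gerds, 2024), which is generally unavailable in high dimensions (Robins and Ritov, 1997).

One must therefore extract information from the full Cox model, although its coefficient vector cannot be estimated in Euclidean norm. Existing results without sparsity do not cover this task. Debiasing methods for Cox regression and other estimating equations require $p$ to be much smaller than $n$ (Xia et al., 2023; Lin et al., 2024). Work with $p$ proportional to $n$ relies on Gaussian or similarly structured designs (Coolen et al., 2017; Celentano and Wainwright, 2023; Chen et al., 2024).

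The closest results concern linear regression with unknown covariance. Verzelen and Gassiat (2018) showed that the explained variance cannot be estimated when $p\ge n^{1+\alpha}$. Kong and Valiant (2018) estimated it from fewer than $p$ observations. They also treated logistic regression with a Gaussian design and asked about other loss functions.

We prove that $p\le n^{1+o(1)}$ is necessary and sufficient for optimal Cox model averaging, and for consistent estimation of the baseline and of the marginal survival curve. Sufficiency needs no model for the design or for the censoring. Necessity holds even when the design distribution is known.

Several ingredients come from earlier work. Estimating polynomials by products of independent statistics follows Robins et al. (2008), Kong and Valiant (2018) and Koltchinskii and Li (2023). The change of variable used for analytic continuation is that of Barvinok (2016). Hiding matched moments in a random direction follows Diakonikolas et al. (2017). The new steps are a dimension-free continuation of the nonlinear ridge path, the control of its estimated coefficients when $p>n$, and a censoring mechanism that conceals a change in the baseline hazard.

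Section 2 describes the procedure and Section 3 states the results. Section 4 discusses computation and Section 5 contains remarks. All proofs are in the Appendix.

## 2. Model Averaging for Dense Cox Regression

### 2.1 Partial Likelihood and Survival Quantities

Let $T$ be the failure time, $C$ the censoring time and $Z\in\mathbb R^p$ the predictors. Time is scaled so that the study ends at $1$, and $C\le1$. We observe $n$ independent copies of $O=(X,\Delta,Z)$, where $X=T\wedge C$ and $\Delta=I(T\le C)$. Write $Y(t)=I(X\ge t)$, $N(t)=\Delta I(X\le t)$ and $F(t)=\mathbb EN(t)$. The population log partial likelihood is
$$
l(\beta)=\mathbb E(\Delta Z^\top\beta)-\int_0^1\log s(t,\beta)\,\mathrm dF(t),\qquad s(t,\beta)=\mathbb E\{Y(t)e^{Z^\top\beta}\}.
$$
It is concave, with score $U=\nabla l$ and information $\mathcal I=-\nabla^2l$. Let $\beta_0$ be its maximizer, and put
$$
\Lambda_0(t)=\int_0^t\frac{\mathrm dF(u)}{s(u,\beta_0)},\qquad S(t)=\mathbb E\exp\{-\Lambda_0(t)e^{Z^\top\beta_0}\}.
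$$

We say that *the Cox model holds* if $T$ and $C$ are independent given $Z$ and $T$ has proportional hazards with a log-linear relative risk. Then $\beta_0$ and $\Lambda_0$ are the true parameters and $S(t)=\Pr(T>t)$. Otherwise they are the parameters of the best Cox approximation in the sense of Lin and Wei (1989).

### 2.2 Candidate Models and Losses

The candidates are conditional cumulative hazards $G_1(t|z),\dots,G_K(t|z)$, typically Cox fits on small groups of predictors. We assume that they were screened and fitted on a separate sample, and we condition on that sample. Define
$$
\mu(t)=\psi\{\Lambda_0(\xi_t)e^{Z^\top\beta_0}\},\qquad \mu_k(t)=\psi\{G_k(\xi_t|Z)\}
$$
for either of two targets.

- The *intensity target* has $\psi(x)=x$ and $\xi_t=X\wedge t$. Under the Cox model, $\mu$ is the compensator of $N$.
- The *probability target* has $\psi(x)=1-e^{-x}$ and $\xi_t=t$. Under the Cox model, $\mu(t)=\Pr(T\le t|Z)$.

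For $\omega\in\Omega=[0,1]^K$, let $\mu_\omega=\sum_k\omega_k\mu_k$ and $R(\omega,t)=\mathbb E\{\mu(t)-\mu_\omega(t)\}^2$. For the intensity target, this is the expectation per subject of the loss process of He et al. (2020). We consider their three functionals,
$$
R^{\rm E}(\omega)=R(\omega,1),\qquad R^{\rm I}(\omega)=\int_0^1R(\omega,t)\,\mathrm dt,\qquad R^{\rm S}(\omega)=\sup_{t\le1}R(\omega,t),
$$
and write $R^\bullet$ for any one of them.

### 2.3 The Extrapolated Ridge Path

For $x\in[0,1]$, let $b(x)$ maximize $x\,l(\beta)-(1-x)\|\beta\|^2/2$. Then $b(0)=0$, $b(1)=\beta_0$, and
$$
b(x)=xV\{b(x)\},\qquad V(\beta)=\beta+U(\beta).\tag{1}
$$
Let $V_d$ be the $d$th derivative of $V$ at zero, divided by $d!$. The derivatives of $\log s$ at zero are cumulants of $Z$ given $X\ge t$. Hence
$$
\begin{aligned}
u_0^\top V_d[u_1,\dots,u_d]={}&I(d=0)\,\mathbb E(\Delta u_0^\top Z)+I(d=1)\,u_0^\top u_1\\
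&-\frac1{d!}\int_0^1\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{B\in\pi}e_B(t)\,\mathrm dF(t),
\end{aligned}\tag{2}
$$
where $\pi$ runs over the partitions of $\{0,\dots,d\}$ and $e_B(t)=\mathbb E\{Y(t)\prod_{i\in B}u_i^\top Z\}/\mathbb EY(t)$.

For an ordered rooted tree $\mathcal T$ whose root has subtrees $\mathcal T_1,\dots,\mathcal T_d$, define recursively $b_{\mathcal T}=V_d[b_{\mathcal T_1},\dots,b_{\mathcal T_d}]$. A single vertex gives $V_0$. Comparing powers of $x$ in (1) shows that the $j$th Taylor coefficient of $b$ at zero is the sum of $b_{\mathcal T}$ over the trees with $|\mathcal T|=j$ vertices.

The number of coefficients that we estimate is governed by
$$
D_n=\frac{\log n}{\log\kappa},\qquad \kappa=(1+p/n)\log n .
$$
Set $m=\lfloor c_0D_n\rfloor$. The tuning constants $c_0,c_1\in(0,1]$ and $a,s_*>0$ used in this section depend only on the constant $A$ of Section 3. They are fixed in the proofs.

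Split the data into five parts of size $\lfloor n/5\rfloor$, with empirical measures $\mathbb P_1,\dots,\mathbb P_5$. Split each of the first three parts into $m$ equal folds. On a fold, define $\widehat V_d$ by replacing all expectations in (2), including $F$, with averages, and truncating the denominator of $e_B$ from below at $1/A$.

Consider an ordered forest $\mathcal F=(\mathcal T_1,\dots,\mathcal T_d)$ with $|\mathcal F|\le m$ vertices in total. Number its vertices, and compute $\widehat b_{\mathcal T_1},\dots,\widehat b_{\mathcal T_d}$ by the same recursion, **using the $i$th fold at the $i$th vertex**. Thus no fold is used twice within a forest.

The Taylor series of $b$ need not converge at $x=1$, so we reweight it. Let
$$
\varphi(\zeta)=-a^{-1}\log\{1-(1-e^{-a})\zeta\},
$$
and let $w_j$ be the sum of the coefficients of $\zeta^0,\dots,\zeta^m$ in $\varphi(\zeta)^j$. Since $\varphi$ is a probability generating function, $0\le w_j\le1$. For $\theta\in\mathbb C$, define
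$$
\widehat\beta=\sum_{|\mathcal T|\le m}w_{|\mathcal T|}\widehat b_{\mathcal T},\qquad
\widehat r_\theta(z)=\sum_{\substack{\mathcal F=(\mathcal T_1,\dots,\mathcal T_d)\\|\mathcal F|\le m}}w_{|\mathcal F|}\frac{\theta^d}{d!}\prod_{i=1}^dz^\top\widehat b_{\mathcal T_i},\tag{3}
$$
where the empty forest contributes $1$.

The function $\widehat r_\theta$ stands in for $\exp(\theta z^\top\beta_0)$. It may be a very noisy predictor for an individual. What we use is that its inner product with any fixed function of the observation is nearly correct.

### 2.4 Optimal Weights

Compute $\widehat r^{(1)},\widehat r^{(2)},\widehat r^{(3)}$ from the first three parts, and $\widehat\beta$ from the first. With $\widehat F(t)=\mathbb P_4N(t)$, set
$$
\widehat\Lambda(t)=\int_0^t\frac{\mathrm d\widehat F(u)}{\max[\mathbb P_4\{Y(u)\widehat r^{(3)}_1(Z)\},\,s_*]}.\tag{4}
$$

Both targets have a representation $\psi(x)=\int x^\theta\nu(\mathrm d\theta)$. For the intensity target, $\nu$ is the unit mass at $1$. For the probability target, Mellin inversion gives
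$$
1-e^{-x}=-\frac1{2\pi}\int_{\mathbb R}\Gamma(-\tfrac12-\mathrm iy)\,x^{1/2+\mathrm iy}\,\mathrm dy,
$$
and $|\Gamma(-\frac12-\mathrm iy)|$ is at most a constant multiple of $e^{-|y|}$. With $L=1+c_1\sqrt m$, define the real-valued pseudo-responses
$$
\widetilde\mu^{(j)}(t)=\int_{|\theta|\le L}\widehat\Lambda(\xi_t)^\theta\,\widehat r^{(j)}_\theta(Z)\,\nu(\mathrm d\theta),\qquad j=1,2.\tag{5}
$$
For the intensity target this is simply $\widehat\Lambda(X\wedge t)\widehat r_1^{(j)}(Z)$. Our cross-validation process is
$$
\mathrm{CV}(\omega,t)=\mathbb P_5\big[\{\widetilde\mu^{(1)}(t)-\mu_\omega(t)\}\{\widetilde\mu^{(2)}(t)-\mu_\omega(t)\}\big].\tag{6}
$$

Let $\widehat\omega_\bullet$ minimize the corresponding functional $\mathrm{CV}^\bullet$ over $\Omega$. Using two independent copies of $\widehat r$ removes their variance from (6). This matters for the supremum functional, which depends on the level of the loss at each time.

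Finally, put $\widehat S(t)=1-\mathbb P_5\widetilde\mu^{(1)}(t)$, computed with the probability target.

## 3. Theory of Optimality

Fix a constant $A\ge1$ and write $\|\xi\|_r=(\mathbb E\|\xi\|^r)^{1/r}$. We use the following conditions.

**C1** $\|u^\top Z\|_r\le A\sqrt r\,\|u\|$ for all $u\in\mathbb R^p$ and $r\ge1$.

**C2** $\mathbb EY(1)\ge1/A$.

**C3** $U(\beta_0)=0$, $\|\beta_0\|\le A$, and $\lambda_{\min}\{\mathcal I(\beta)\}\ge1/A$ whenever $\|\beta\|\le\|\beta_0\|$.

**C4** $K\le n^A$. Each $G_k$ is nonnegative, nondecreasing and right-continuous in $t$, with $\|G_k(1|Z)\|_r\le e^{Ar}$ for $r\ge1$ and $\int_0^1\mathbb E\mu_k(t)\,\mathrm dt\ge1/A$.

Condition C1 says that $Z$ is sub-Gaussian. Its distribution, including its covariance, is otherwise unknown. Conditions C2 and C3 are the usual at-risk and information conditions, and all $p$ coefficients may be nonzero. Under the Cox model, Lemma 7 derives C2 and C3 from a well-conditioned covariance and a positive chance of complete follow-up. Condition C4 admits polynomially many Cox candidates with bounded coefficient norms and bounded, nondegenerate baselines.

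Below, $c$ and $M$ are positive constants that depend only on $A$, and $n$ exceeds a threshold that depends only on $A$.

**Theorem 1** *Under C1–C3, for every $z\in\mathbb R^p$,*
$$
\mathbb E|z^\top(\widehat\beta-\beta_0)|\le M\|z\|e^{-cD_n},\qquad \mathbb E\max_{j\le p}|\widehat\beta_j-\beta_{0j}|\le Me^{-cD_n},
$$
$$
\mathbb E\sup_{t\le1}|\widehat\Lambda(t)-\Lambda_0(t)|\le Me^{-cD_n},\qquad \mathbb E\sup_{t\le1}|\widehat S(t)-S(t)|\le Me^{-c\sqrt{D_n}}.
$$

**Theorem 2** *Under C1–C4, for both targets and all three functionals,*
$$
\mathbb E\min\Big\{1,\ R^\bullet(\widehat\omega_\bullet)-\inf_{\Omega}R^\bullet\Big\}\le M\varepsilon_n ,
$$
*where $\varepsilon_n=e^{-cD_n}$ for the intensity target and $\varepsilon_n=e^{-c\sqrt{D_n}}$ for the probability target. In particular, $R^\bullet(\widehat\omega_\bullet)/\inf_\Omega R^\bullet\to1$ in probability whenever $\varepsilon_n/\inf_\Omega R^\bullet\to0$.*

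**Theorem 3** *There are absolute constants $A_0,M_0,n_0$ with the following property. Let $n\ge n_0$, $p\ge n\log n$ and $\delta_n=(D_n+2)^{-M_0(D_n+2)}$. Then there is a family of distributions such that:*

*(a) In every member the Cox model holds, $Z\sim N(0,I_p)$, $\|\beta_0\|=1$, and the conditional censoring hazard lies in $[1/2,2]$ on $[0,1)$.*

*(b) The population Cox fit with no predictors, $G(t)=\int_0^t\mathrm dF/\mathbb EY$, is the same in all members. With $G$ as the only candidate, C1–C4 hold with $A=A_0$, and $\inf_\Omega R^\bullet\ge1/A_0$.*

*(c) Every estimator of $\Lambda_0(1)$, and every estimator of $S(1)$, has error at least $\delta_n$ with probability at least $1/3$ under some member.*

*(d) For each target and functional, every data-driven weight $\widehat\omega$ satisfies $R^\bullet(\widehat\omega)\ge(1+\delta_n)\inf_\Omega R^\bullet$ with probability at least $1/3$ under some member.*

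We have $D_n\to\infty$ exactly when $\limsup\log p_n/\log n\le1$. Otherwise, for some $\alpha>0$, there is a subsequence on which $p_n\ge n^{1+\alpha}$ and $D_n\le1/\alpha$. The three theorems therefore give the threshold.

**Corollary 1** *Fix $A\ge A_0$ and dimensions $p_n$. Consider the distributions that satisfy C1–C3 and for which the Cox model holds. The following statements are equivalent, with convergence understood in probability and uniformly over the class.*

1. *$\limsup\log p_n/\log n\le1$.*
2. *For a given target and functional, some procedure has $R^\bullet(\widehat\omega)/\inf_\Omega R^\bullet\to1$, uniformly also over candidates that satisfy C4 and $\inf_\Omega R^\bullet\ge1/A$.*
3. *$\Lambda_0$ can be estimated consistently.*
4. *The marginal survival curve can be estimated consistently.*

When $p=n^{1+\alpha}$ with $\alpha$ small, the limiting minimax error for $\Lambda_0$ lies between $\exp(-M\alpha^{-1}\log\alpha^{-1})$ and $M\exp(-c\alpha^{-1})$. The bounds thus agree up to a logarithm in the exponent.

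If censoring were independent of $(T,Z)$, the Kaplan–Meier estimator would estimate $S$ in any dimension. The threshold in statement 4 is therefore caused by the dependence of censoring on the predictors. Theorem 3 does not contradict the theorems of He et al. (2020) as stated, because their condition C5 fails in this family.

## 4. Computation

**Algorithm 1** Model averaging by the extrapolated ridge path

1. On each of the first three parts, evaluate all forests with at most $m$ vertices, from the leaves to the roots.
2. Form the sums in (3), and compute $\widehat\Lambda$ from (4).
3. Evaluate the pseudo-responses (5) on the fifth part.
4. Minimize the chosen functional of (6) over $\Omega$.

There are at most $4^{m+1}$ forests, and (2) involves at most $(m+1)^{m+1}$ partitions. Since $m\le\log n\le\kappa$, we have $m^m\le n^{c_0}$. Step 1 therefore takes time polynomial in $n$ and linear in $p$, and no matrix is inverted.

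Because $\widehat r_\theta$ is a polynomial in $\theta$, (5) requires only one-dimensional integrals. For each $t$, (6) is a convex quadratic in $\omega$, so step 4 is a convex program. For the end-time and integrated functionals, the greedy algorithm of He et al. (2020) applies unchanged.

## 5. Remarks

The results separate two tasks that become very different when $p\ge n$. The risk score of a typical patient can no longer be recovered. Individual hazard ratios, the baseline, the marginal survival curve and the best combination of given predictions remain estimable up to $p=n^{1+o(1)}$.

The procedure establishes what is attainable, and we make no claim about its performance at realistic sample sizes. It uses the constant $A$, and its constants are poor. For $p\asymp n$, the proved rate for the baseline is only $n^{-c/\log\log n}$. The exact minimax rates remain open.

Theorems 1 and 2 do not assume that the full Cox model is true. When it is false, their target is the best Cox approximation based on all the predictors.

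## Appendix. Theoretical Proofs

The constants $c$ and $M$ may change from line to line. Let $q=16(A+1)$. The symbol $P$ denotes integration over a new observation with the data held fixed, while $\|\cdot\|_r$ integrates over all randomness. Condition C1 and Hölder's inequality give, for $r\ge2$,
$$
\mathbb Ee^{u^\top Z}\le2e^{M\|u\|^2},\qquad\Big\|\prod_{i=1}^du_i^\top Z\Big\|_r\le(A\sqrt{rd})^d\prod_{i=1}^d\|u_i\|,\qquad\|Z\|_r\le A\sqrt{rp}.\tag{7}
$$

If $\mathbb P$ is the empirical measure of $n'$ observations, $g$ takes values in a Euclidean space, and $r\ge2$, then
$$
\Big\|\sup_t\|(\mathbb P-P)\{Y(t)g\}\|\Big\|_r\le M\sqrt{r/n'}\,\|g\|_r .\tag{8}
$$
The same holds with $I(X\le t)$ or $1$ in place of $Y(t)$. To see this, symmetrize and condition on the data. The supremum is then at most $1/n'$ times the largest norm of a partial sum of the $\pm g(O_i)$, ordered by $X_i$. The Lévy and Kahane–Khintchine inequalities (Ledoux and Talagrand, 1991) bound the conditional $L^r$ norm of this maximum by $M\sqrt r\{\sum_i\|g(O_i)\|^2\}^{1/2}$. Minkowski's inequality in $L^{r/2}$ then gives (8).

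Lemmas 1–6 assume C1–C3 and lead to the upper bounds. Lemmas 7–10 lead to the lower bound.

**Lemma 1** *There are $s_*,\delta>0$, depending only on $A$, such that $s(t,\beta)\ge s_*$ for all $t\le 1$ and real $\|\beta\|\le A$, and $b$ extends holomorphically to $\mathcal D=\{x\in\mathbb C:\operatorname{dist}(x,[0,1])<\delta\}$ with $\|b(x)\|\le A+1$.*

**Proof** By the Cauchy–Schwarz inequality, C2 and (7),
$$
s(t,\beta)\ge\{\mathbb EY(t)\}^2/\mathbb Ee^{-Z^\top\beta}\ge s_* .
$$
The function $s(t,\cdot)$ is entire. For complex $\|\beta\|\le A+1$,
$$
\|\nabla s(t,\beta)\|\le\sup_{\|u\|=1}\|u^\top Z\|_2\,\|e^{Z^\top\beta}\|_2\le M .
$$
Hence there is $\rho\in(0,1]$, depending only on $A$, such that $|s|\ge s_*/2$ within complex distance $\rho$ of the real ball of radius $A$. There $U$ is holomorphic and $\|U\|\le M$. Cauchy's estimates on two-dimensional polydiscs bound the operator norms of the first two derivatives of $U$ by $M$ within distance $\rho/2$.

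Fix $x_0\in[0,1]$. Comparing the penalized objective at $b(x_0)$ and at $\beta_0$ gives $\|b(x_0)\|\le\|\beta_0\|$. Put
$$
H(x,\beta)=(1-x)\beta-xU(\beta),\qquad \Xi=(1-x_0)I_p+x_0\mathcal I\{b(x_0)\}.
$$
By C3, $\|\Xi^{-1}\|\le A$. Near $(x_0,b(x_0))$, the map $\Phi_x(\beta)=\beta-\Xi^{-1}H(x,\beta)$ satisfies
$$
\|\nabla\Phi_x(\beta)\|\le M\{|x-x_0|+\|\beta-b(x_0)\|\},\qquad\|\Phi_x\{b(x_0)\}-b(x_0)\|\le M|x-x_0|.
$$
Choose first $\rho'<\rho/2$ and then $\delta$, both small and depending only on $A$. For $|x-x_0|<\delta$, the map $\Phi_x$ is a $1/2$-contraction of the closed complex ball of radius $\rho'$ about $b(x_0)$. Its fixed point is a uniform limit of iterates, so it is holomorphic in $x$ and real for real $x$.

For $x\in[0,1]$, the only real zero of $H(x,\cdot)$ is $b(x)$, by concavity and C3. Thus every local solution agrees with $b$ on the real segment. By the identity theorem the local solutions agree on overlaps. ■

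Set $a=2/\delta$. Let $\bar\beta$ and $\bar r_\theta$ be defined as in (3), with $b_{\mathcal T}$ in place of $\widehat b_{\mathcal T}$.

**Lemma 2** *We have $\|\bar\beta-\beta_0\|\le Me^{-cm}$ and $\|\bar r_\theta(Z)-e^{\theta Z^\top\beta_0}\|_2\le Me^{M|\theta|^2-cm}$.*

**Proof** Let $\varrho=(1-e^{-a-1})/(1-e^{-a})>1$. For $|\zeta|\le\varrho$, the real part of $\varphi(\zeta)$ lies in $[-a^{-1}\log2,\,1+a^{-1}]$, and its imaginary part is at most $\pi/(2a)$ in absolute value. Hence $\varphi(\zeta)\in\mathcal D$. Also $\varphi(0)=0$ and $\varphi(1)=1$.

Let $f$ be holomorphic on $\mathcal D$, with Taylor coefficients $f_j$ at zero. The degree-$m$ Taylor polynomial of $f\circ\varphi$, evaluated at $1$, equals $\sum_{j\le m}w_jf_j$. Bounding the remaining coefficients by Cauchy's formula gives
$$
\Big\|f(1)-\sum_{j\le m}w_jf_j\Big\|\le\frac{\varrho^{-m}}{\varrho-1}\int_0^1\big\|f\{\varphi(\varrho e^{2\pi\mathrm iy})\}\big\|\,\mathrm dy .
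$$
Taking $f=b$ proves the first claim. For the second, take $f(x)=\exp\{\theta Z^\top b(x)\}$, for which $\sum_{j\le m}w_jf_j=\bar r_\theta(Z)$. Then apply Minkowski's inequality, (7) and $\|b\|\le A+1$. ■

**Lemma 3** *There is $\Theta=\kappa^M$, with $M$ independent of $c_0$, such that for $d\le m$ and fixed real unit vectors $u_0,\dots,u_d$,*
$$
\|V_d[u_1,\dots,u_d]\|\le\Theta^{d+1},\qquad\|\widehat V_d[u_1,\dots,u_d]\|_{4q}\le\Theta^{d+1},
$$
$$
\|u_0^\top(\widehat V_d-V_d)[u_1,\dots,u_d]\|_{4q}\le\Theta^{d+1}n^{-1/2}.
$$

**Proof** Each fold has size $n'\ge n/(10\log n)$, and $d\le\log n\le\kappa$. Put $r=4q(d+1)$. The true and the truncated denominators are at least $1/A$, and truncation does not increase the error of the denominator. So (7) and (8) give
$$
\sup_t|e_B(t)|\le\kappa^{M|B|},\qquad\Big\|\sup_t|\widehat e_B(t)-e_B(t)|\Big\|_r\le\kappa^{M|B|}n^{-1/2}.
$$

If $0\in B$, then $\widehat e_B(t)$ is linear in $u_0$ and can be regarded as a vector. The mean of its numerator has norm at most $\kappa^{M|B|}$, by (7) applied in each direction. By the vector form of (8), the supremum of the fluctuation of the numerator has $L^r$ norm at most $\kappa^{M|B|}\sqrt{p/n'}$. As $p/n'\le10\kappa$, the vector satisfies $\|\sup_t\|\widehat e_B(t)\|\|_r\le\kappa^{M|B|}$.

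Each product in (2) has at most $d+1$ factors, and $\sum_\pi(|\pi|-1)!\le(d+1)^{2(d+1)}$. Hölder's inequality gives the first two bounds. The term $\mathbb P(\Delta Z)$, present when $d=0$, is handled by (8) in the same way.

For the third bound, let $g(t)$ be the integrand in (2), $\widehat g(t)$ its estimate, and $\widetilde F$ the fold's estimate of $F$. Then
$$
\Big|\int\widehat g\,\mathrm d\widetilde F-\int g\,\mathrm dF\Big|\le\sup_t|\widehat g(t)-g(t)|+|(\mathbb P-P)\{\Delta g(X)\}|.
$$
In the first term, replace the factors $\widehat e_B$ by $e_B$ one at a time and use Hölder's inequality. In the second, use (8). Both have $L^{4q}$ norm at most $\kappa^{M(d+1)}n^{-1/2}$. ■

**Lemma 4** *If $c_0$ is small enough, then for $|\theta|\le m+1$, fixed $u\in\mathbb R^p$ and fixed $g\in L^2(P)$,*
$$
\|u^\top(\widehat\beta-\bar\beta)\|_{4q}\le n^{-3/8}\|u\|,\qquad\|P\{g(\widehat r_\theta-\bar r_\theta)\}\|_{4q}\le n^{-3/8}\|g\|_2 .
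$$
*Moreover, $\|\widehat r_\theta(Z)\|_{4q}$ and $\|\bar r_\theta(Z)\|_{4q}$ are at most $n^{1/8}$, where $Z$ is independent of the data.*

**Proof** The case $m=0$ is trivial. We show by induction on $|\mathcal T|$ that, for fixed unit vectors $u$,
$$
\max(\|b_{\mathcal T}\|,\|\widehat b_{\mathcal T}\|_{4q})\le\Theta^{2|\mathcal T|-1},\qquad\|u^\top(\widehat b_{\mathcal T}-b_{\mathcal T})\|_{4q}\le|\mathcal T|\,\Theta^{2|\mathcal T|-1}n^{-1/2}.\tag{9}
$$

Suppose that (9) holds for trees $\mathcal T_1,\dots,\mathcal T_d$ that use disjoint folds and have $j$ vertices in total. Abbreviate their vectors by $b_i$ and $\widehat b_i$. For a deterministic $d$-linear form $\Psi$,
$$
\Psi[\widehat b_1,\dots,\widehat b_d]-\Psi[b_1,\dots,b_d]=\sum_i\Psi[b_1,\dots,b_{i-1},\widehat b_i-b_i,\widehat b_{i+1},\dots,\widehat b_d].
$$
The $i$th term is the inner product of $\widehat b_i-b_i$ with a vector independent of it. The norm of that vector is at most $\|\Psi\|$ times the product of the norms of the other arguments. Conditioning on these arguments and using their independence gives
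$$
\|\Psi[\widehat b_1,\dots,\widehat b_d]-\Psi[b_1,\dots,b_d]\|_{4q}\le\|\Psi\|\,j\,\Theta^{2j-d}n^{-1/2}.\tag{10}
$$

Now let these trees be the subtrees of the root of $\mathcal T$, so that $|\mathcal T|=j+1$. The root uses a new fold. Conditioning on the subtrees and applying Lemma 3 gives the first bound in (9). It also gives
$$
\|u^\top(\widehat V_d-V_d)[\widehat b_1,\dots,\widehat b_d]\|_{4q}\le\Theta^{2j+1}n^{-1/2}.
$$
Adding (10) with $\Psi=u^\top V_d$ gives the second bound. The base case is $d=j=0$.

For real $g$, apply (10) to $\Psi[u_1,\dots,u_d]=P(g\prod_iu_i^\top Z)$, whose norm is at most $(A\sqrt{2d})^d\|g\|_2$. For complex $g$, treat the real and imaginary parts separately. For the moment bounds, combine (7) with (9).

Summing over at most $4^{m+1}$ forests yields the stated bounds with $\kappa^{Mm}n^{-1/2}$ in place of $n^{-3/8}$ and $\kappa^{Mm}$ in place of $n^{1/8}$. Since $\kappa^{Mm}\le n^{Mc_0}$, it suffices to take $c_0\le1/(8M)$. ■

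**Lemma 5** *We have $\mathbb E\sup_t|\widehat\Lambda(t)-\Lambda_0(t)|\le Me^{-cD_n}$.*

**Proof** Write $\widehat r=\widehat r_1^{(3)}(Z)$ and $r=e^{Z^\top\beta_0}$. The denominators of $\widehat\Lambda$ and $\Lambda_0$ are at least $s_*$. Hence the supremum is at most
$$
M\sup_t|(\mathbb P_4-P)\{Y(t)\widehat r\}|+M\int|P\{Y(t)(\widehat r-r)\}|\,\mathrm d\widehat F(t)+\sup_t\Big|(\mathbb P_4-P)\frac{N(t)}{s(X,\beta_0)}\Big|.
$$
By (8) and Lemma 4, the first and third terms have mean at most $Mn^{-3/8}$. In the second, $\widehat F$ is independent of $\widehat r$ and has mass at most one. Lemmas 2 and 4 bound its mean by $M(n^{-3/8}+e^{-cm})$. Finally, $m>c_0D_n-1$ and $D_n\le\log n$. ■

Let $\mu^*$ be defined as in (5), with $\bar r_\theta$ in place of $\widehat r_\theta^{(j)}$. Consider the pairs
$$
f_1\in\{1,\mu_1,\dots,\mu_K,\widetilde\mu^{(1)}\},\qquad f_2\in\{1,\mu_1,\dots,\mu_K,\widetilde\mu^{(2)}\}.
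$$
A star replaces $\widetilde\mu^{(j)}$ by $\mu^*$ and leaves the other functions unchanged. Define
$$
\gamma_1=\max_{f_1,f_2}\sup_t|\mathbb P_5\{f_1(t)f_2(t)\}-P\{f_1^*(t)f_2^*(t)\}|,\qquad\gamma_2=\sup_t[P\{\mu^*(t)-\mu(t)\}^2]^{1/2}.
$$

**Lemma 6** *Assume also C4, allowing $K=0$. If $c_1$ is small enough, then $\mathbb E\gamma_1\le Mn^{-1/8}$, $\gamma_2\le M$ and $\mathbb E\gamma_2\le M\varepsilon_n$.*

**Proof** Condition on $\widehat\Lambda$, which is nondecreasing and at most $1/s_*$. For the probability target, $\widehat\Lambda(t)^\theta$ is a bounded scalar that can be taken outside the averages. Since $\nu$ has finite total variation, for both targets it suffices to bound
$$
\sup_t|\mathbb P_5(g_th)-P(g_t\bar h)|.\tag{11}
$$
Here $h$ is $1$, $\widehat r^{(j)}_\theta$ or $\widehat r^{(1)}_\theta\widehat r^{(2)}_{\theta'}$, and $\bar h$ is the same expression in $\bar r$. The function $g_t$ is a product of at most two of $\widehat\Lambda(X\wedge t),\mu_1(t),\dots,\mu_K(t)$. It is nonnegative and nondecreasing in $t$, and $\|g_1\|_{2q}\le M$.

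Fix a function $0\le g\le g_1$. Lemma 4 gives $\|h\|_{2q}\le n^{1/4}$. By (8), both $(\mathbb P_5-P)(gh)$ and $(\mathbb P_5-P)(g|h|)$ have $L^q$ norm at most $Mn^{-1/4}$. Lemma 4 gives the same bound for $P\{g(h-\bar h)\}$. In the product case, this follows by writing
$$
h-\bar h=\widehat r^{(2)}_{\theta'}(\widehat r^{(1)}_\theta-\bar r_\theta)+\bar r_\theta(\widehat r^{(2)}_{\theta'}-\bar r_{\theta'})
$$
and conditioning on $\widehat r^{(2)}$ in the first term.

Partition $[0,1]$ into at most $Mn^2$ intervals, possibly single points, on each of which $Pg_t^2$ varies by at most $n^{-2}$. Let $g^-$ and $g^+$ be the infimum and supremum of $g_t$ over one interval. Then $P(g^+-g^-)^2\le P(g^+)^2-P(g^-)^2\le n^{-2}$. On that interval, the difference in (11) is at most
$$
|\mathbb P_5(g^-h)-P(g^-\bar h)|+|(\mathbb P_5-P)\{(g^+-g^-)|h|\}|+P\{(g^+-g^-)(|h|+|\bar h|)\}.
$$
Each term has $L^q$ norm at most $Mn^{-1/4}$. Take the maximum over the intervals, integrate against $|\nu|$, and take the maximum over the $(K+2)^2$ pairs. This gives
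$$
\|\gamma_1\|_q\le Mn^{(2+2A)/q-1/4}=Mn^{-1/8}.
$$

For $\gamma_2$, first replace $\bar r_\theta$ by $e^{\theta Z^\top\beta_0}$, then remove the restriction $|\theta|\le L$, and then replace $\widehat\Lambda$ by $\Lambda_0$. Lemma 2, the tail of $\nu$ and the Lipschitz property of $\psi$ give
$$
\gamma_2\le Me^{ML^2-cm}+Me^{-L}+M\sup_t|\widehat\Lambda(t)-\Lambda_0(t)|.
$$
The middle term is absent for the intensity target. Choose $c_1$ so that $2Mc_1^2\le c/2$, and apply Lemma 5. ■

**Lemma 7** *Suppose that C1 and the Cox model hold, with $\|\beta_0\|\le A$, $1/A\le\Lambda_0(1)\le A$, $\lambda_{\min}\{\operatorname{Cov}(Z)\}\ge1/A$ and $\Pr(C=1|Z)\ge1/A$. Then C2 and C3 hold with a constant that depends only on $A$.*

**Proof** The martingale property gives $U(\beta_0)=0$. Fix $\|\beta\|\le A$, a unit vector $u$ and a real number $x$, and put $\xi=u^\top Z-x$. Then $\|\xi\|_2^2\ge1/A+(\mathbb E\xi)^2$, and hence $\|\xi\|_4\le M\|\xi\|_2$.

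Let $\mathcal E=\{|Z^\top\beta|\vee|Z^\top\beta_0|\le M'\}$. For a large constant $M'$, we have $\Pr(\mathcal E)\ge1/2$, and the Cauchy–Schwarz inequality gives $\mathbb E\{\xi^2I(\mathcal E)\}\ge\|\xi\|_2^2/2$. On $\mathcal E$, the quantities $\Pr(X=1|Z)$, $\Pr(\Delta=1|Z)$ and $e^{Z^\top\beta}$ are all at least $c$.

Therefore $\mathbb EY(1)\ge c$, $F(1)\ge c$, and $\mathbb E\{Y(t)e^{Z^\top\beta}\xi^2\}/s(t,\beta)\ge c$ for every $x$ and $t$. Minimizing over $x$ and integrating against $\mathrm dF$ gives $u^\top\mathcal I(\beta)u\ge c$. ■

In Lemmas 8–10 and in the proof of Theorem 3, all constants are absolute, $W\sim N(0,1)$, and $J\ge2$ is an integer.

**Lemma 8** *Under the law of $W$, the functions $1,w,\dots,w^J,e^w,we^w,\dots,w^Je^w$ have a biorthogonal system whose members vanish outside $[-1,1]$ and are bounded by $J^{MJ}$.*

**Proof** For a polynomial $Q$, let $|Q|$ be the sum of the absolute values of its coefficients. If $\deg Q\le J$, expansion in Legendre polynomials gives $|Q|^2\le M^J\int_{-1/2}^{1/2}Q^2$.

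Let $f=Q_0+e^wQ_1$, where both polynomials have degree at most $J$, and let $\|f\|$ be its norm in $L^2[-1,1]$. Then $f^{(J+1)}=e^wQ$ with $Q=(1+\partial)^{J+1}Q_1$. The function $g=e^{-w}(1-w^2)^{J+1}Q$ vanishes to order $J+1$ at $\pm1$. Integration by parts gives
$$
M^{-J}|Q|^2\le\int_{-1}^1f^{(J+1)}g=\Big|\int_{-1}^1fg^{(J+1)}\Big|\le J^{MJ}|Q|\,\|f\|.
$$
Since $Q_1=\sum_{i\le J}\binom{-J-1}{i}\partial^iQ$, it follows that $|Q_1|\le J^{MJ}\|f\|$. The same bound then holds for $Q_0=f-e^wQ_1$.

Thus the Gram matrix of the $2J+2$ functions in $L^2[-1,1]$ has smallest eigenvalue at least $J^{-MJ}$. Their dual basis is therefore bounded by $J^{MJ}$ on $[-1,1]$. Divide it by the normal density and extend it by zero. ■

For $\eta,\epsilon\in(0,1]$, consider the baseline hazards
$$
\lambda^{(0)}(t)=\eta,\qquad\lambda^{(1)}(t)=\eta/(1+\epsilon t),
$$
with integrals $\Lambda^{(0)}$ and $\Lambda^{(1)}$. In model $i$, given $W=w$, the failure hazard is $\lambda^{(i)}(t)e^w$ and censoring is independent of failure. Let $f_i(o|w)$ be the conditional density of $o=(X,\Delta)$. The dominating measure consists of two copies of Lebesgue measure on $[0,1)$ and a unit mass at $(1,0)$, so its total mass is $3$.

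**Lemma 9** *Let $\epsilon=J^{-M_1J}$ with $M_1$ sufficiently large, and give model $0$ censoring hazard $1$. Then model $1$ can be given a censoring hazard with values in $[1/2,2]$ such that, for every $o$,*
$$
\mathbb E\{W^jf_0(o|W)\}=\mathbb E\{W^jf_1(o|W)\},\qquad j=0,\dots,J.\tag{12}
$$

**Proof** Put $y_0(t,w)=\exp\{-t-\Lambda^{(0)}(t)e^w\}$ and $y^\circ(t,w)=\exp\{-t-\Lambda^{(1)}(t)e^w\}$. Let $h(t,\cdot)$ be the linear combination of the biorthogonal functions of Lemma 8 that satisfies, for $j\le J$,
$$
\mathbb E(W^jh)=\mathbb E\{W^j(y_0-y^\circ)\},\qquad\mathbb E(W^je^Wh)=\mathbb E[W^je^W\{(1+\epsilon t)y_0-y^\circ\}].
$$
The right-hand sides vanish at $t=0$. They and their time derivatives are bounded by $M\epsilon\,\mathbb E\{|W|^j(1+e^W)^3\}\le\epsilon J^{MJ}$. Hence $h(0,\cdot)=0$ and $|h|+|\partial_th|\le\epsilon J^{MJ}$.

Define the censoring hazard of model $1$ as $1-\partial_t\log(1+h/y^\circ)$. It equals $1$ for $|w|>1$. For $|w|\le1$, we have $y^\circ\ge e^{-4}$ and $|\partial_t\log y^\circ|\le4$, so it lies in $[1/2,2]$ when $M_1$ is large.

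With $y_1=y^\circ+h$, model $i$ has $\Pr(X\ge t|W=w)=y_i(t,w)$. By construction, neither $\mathbb E(W^jy_i)$ nor $\lambda^{(i)}\mathbb E(W^je^Wy_i)$ depends on $i$, for any $t$. The three components of $f_i$ are
$$
\lambda^{(i)}e^wy_i,\qquad-\partial_ty_i-\lambda^{(i)}e^wy_i,\qquad y_i(1,w),
$$
so (12) follows. ■

For a unit vector $v$, let $P_{i,v}$ be the law of $O$ when $Z\sim N(0,I_p)$ and the outcome follows model $i$ with $W=v^\top Z$. Let $\sigma$ be the uniform distribution on the unit sphere.

**Lemma 10** *If $p\ge n\log n$ and $J\ge16\log n/\log(p/n)$, then for large $n$ the total variation distance between $\int P_{0,v}^{\otimes n}\sigma(\mathrm dv)$ and $\int P_{1,v}^{\otimes n}\sigma(\mathrm dv)$ is at most $M/n$.*

**Proof** Pass from one mixture to the other by switching the model of one observation at a time. At a given step, the other $n-1$ observations have the same law before and after the switch. Let $\Pi$ be the posterior distribution of $v$ given these observations, and put $g_o=f_1(o|\cdot)-f_0(o|\cdot)$. The $L^1$ distance between the two consecutive mixtures is
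$$
\int\mathbb E\Big|\int g_o(v^\top Z)\,\Pi(\mathrm dv)\Big|\,\mathrm do,
$$
where $Z$ is independent of $\Pi$.

By (12), the Hermite coefficients of $g_o$ vanish through order $J$. Also $\mathbb Eg_o(W)^2\le M$, because $f_i(o|w)\le2+e^w$. Mehler's formula gives
$$
|\mathbb E\{g_o(v^\top Z)g_o(v'^\top Z)\}|\le M|v^\top v'|^{J+1}.
$$
By the Cauchy–Schwarz inequality, the distance is at most $M(\mathbb E|v^\top v'|^{J+1})^{1/2}$, where $v$ and $v'$ are conditionally independent draws from $\Pi$.

It remains to bound this overlap. Take as reference the law under which $Z$ is standard normal and the outcome is independent of $Z$, with density $1/3$. Write $\mathbb E_*$ for expectation under this law and $\mathcal L_v$ for the likelihood ratio of the $n-1$ observations. Then $\mathbb E_*\mathcal L_v^2\le M^n$. Put $x=(n/p)^{1/4}$ and
$$
\bar{\mathcal L}=\int\mathcal L_v\,\sigma(\mathrm dv),\qquad H=\iint\mathcal L_v\mathcal L_{v'}I(|v^\top v'|>x)\,\sigma(\mathrm dv)\sigma(\mathrm dv').
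$$
Since $H\le\bar{\mathcal L}^2$, the spherical cap bound gives
$$
\Pr(|v^\top v'|>x)=\mathbb E_*(H/\bar{\mathcal L})\le(\mathbb E_*H)^{1/2}\le(2M^ne^{-px^2/2})^{1/2}\le e^{-n}
$$
for large $n$, because $px^2\ge n\sqrt{\log n}$. Also $x^{J+1}\le n^{-4}$. Each of the $n$ steps therefore contributes at most $Mn^{-2}$. ■

**Proof of Theorem 1** The first bound follows from Lemmas 2 and 4.

For the second, $\widehat\beta=\bar\beta$ if $m=0$. If $m\ge1$, then $p\le n^2$, and Lemma 4 gives
$$
\mathbb E\max_j|\widehat\beta_j-\bar\beta_j|\le p^{1/(4q)}n^{-3/8}\le n^{-1/4}.
$$
In both cases Lemma 2 completes the bound.

The third bound is Lemma 5. For the fourth, $\sup_t|\widehat S(t)-S(t)|\le\gamma_1+\gamma_2$ for the probability target with $K=0$, and Lemma 6 applies. ■

**Proof of Theorem 2** Write $|\omega|=\sum_k\omega_k$. Expanding (6) gives
$$
|\mathrm{CV}(\omega,t)-P\{\mu^*(t)-\mu_\omega(t)\}^2|\le\gamma_1(1+|\omega|)^2 .
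$$
Replacing $\mu^*$ by $\mu$ changes the second term by at most $\gamma_2\{2R(\omega,t)^{1/2}+\gamma_2\}\le M\gamma_2(1+|\omega|)$. Each of the three functionals is $1$-Lipschitz in the supremum norm. Hence
$$
|\mathrm{CV}^\bullet(\omega)-R^\bullet(\omega)|\le M(\gamma_1+\gamma_2)(1+|\omega|)^2 .
$$

Jensen's inequality, monotonicity in $t$ and C4 give, for all three functionals,
$$
R^\bullet(\omega)^{1/2}\ge\int_0^1P\mu_\omega(t)\,\mathrm dt-P\mu(1)\ge|\omega|/A-M .
$$
It follows that $|\mathrm{CV}^\bullet-R^\bullet|\le\gamma(1+R^\bullet)$ on $\Omega$, where $\gamma=M(\gamma_1+\gamma_2)$. If $\gamma\le1/2$, the definition of $\widehat\omega_\bullet$ yields
$$
R^\bullet(\widehat\omega_\bullet)-\inf_\Omega R^\bullet\le4\gamma\Big(1+\inf_\Omega R^\bullet\Big)\le M\gamma,
$$
because $\inf_\Omega R^\bullet\le R^\bullet(0)\le M$. If $\gamma>1/2$, then $1\le2\gamma$. Take expectations and apply Lemma 6. The statement about the ratio follows from Markov's inequality. ■

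**Proof of Theorem 3** Take $J=2+\lceil16\log n/\log(p/n)\rceil$ and the family $\{P_{i,v}\}$. We first fix $\eta$ as a small absolute constant, and then take $M_1$ large. Since $\kappa\le(p/n)^3$, we have $J\le M(D_n+2)$. Hence any fixed positive multiple of $\epsilon^2$ exceeds $\delta_n$ when $M_0$ is large.

*Parts (a) and (b).* Part (a) holds by construction, with $\beta_0=v$, and Lemma 7 gives C2 and C3. By (12) with $j=0$, the law of $(X,\Delta)$ is the same in all members, and so are $F$ and $G$. Model $0$ shows that
$$
e^{-G(t)}=\mathbb E\exp(-\eta te^W).
$$
In particular, $G$ is strictly concave, $G'=\eta\{\sqrt e+O(\eta)\}$, and C4 holds.

For the smooth functions $\phi$ used below, which vanish at $t=0$,
$$
\mathbb E\phi(X\wedge t,W)=\int_0^t\mathbb E\{y_i(u,W)\,\partial_u\phi(u,W)\}\,\mathrm du.\tag{13}
$$
Use (13) for the intensity target and direct differentiation for the probability target. In both models, uniformly in $t,\omega\in[0,1]$,
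$$
\partial_tR(\omega,t)=2\eta^2t\big[\mathbb E\{\varpi\,(e^W-\omega\sqrt e)^2\}+O(\eta+\epsilon)\big],
$$
where $\varpi=y_i(t,W)$ for the intensity target and $\varpi=1$ for the probability target.

Restricting to $1\le W\le2$ bounds the expectation below by a positive constant that does not depend on $\eta$ or $\epsilon$. For small $\eta$ and $\epsilon$, therefore, $\partial_tR\ge ct$. It follows that $R^{\rm S}=R^{\rm E}$ and $c\le\inf_\Omega R^\bullet\le M$. This proves (b).

*Separation of the two models.* Since $\Lambda^{(0)}(t)-\Lambda^{(1)}(t)\ge c\epsilon t^2$, the marginal survival probability at $t$ is larger by at least $c\epsilon t^2$ in model $1$. Thus both $\Lambda_0(1)$ and $S(1)$ differ by at least $c\epsilon$ between the models.

The functions $R^{\rm E}$ and $R^{\rm I}$ are quadratics in $\omega$ with leading coefficient at least $c$. We claim that their unconstrained minimizers lie in $[0,1]$ and differ by at least $c\epsilon$ between the models.

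For the probability target, $\mu_1(t)=1-e^{-G(t)}$ is the marginal event probability of model $0$. The minimizer is therefore $1$ in model $0$, and it lies in $[0,1-c\epsilon]$ in model $1$.

For the intensity target, we have $F'=\lambda^{(i)}\mathbb E(e^Wy_i)=G'\,\mathbb Ey_i$. So (13) gives
$$
\mathbb E\mu_1(t)^2=\int_0^t2G\,\mathrm dF,\qquad\mathbb E\{\mu(t)\mu_1(t)\}=\int_0^t\Big(G+G'\frac{\Lambda^{(i)}}{\lambda^{(i)}}\Big)\mathrm dF .
$$
In model $0$, $\Lambda^{(0)}(u)/\lambda^{(0)}(u)=u$. Since $uG'(u)<G(u)$ for $u>0$, the minimizer is an absolute constant in $(0,1)$. In model $1$,
$$
\frac{\Lambda^{(1)}(u)}{\lambda^{(1)}(u)}-u=\frac{(1+\epsilon u)\log(1+\epsilon u)}\epsilon-u\in\Big[\frac{\epsilon u^2}4,\frac{\epsilon u^2}2\Big].
$$
The minimizer thus increases by an amount between $c\epsilon$ and $M\epsilon$, and it remains in $(0,1)$ for small $\epsilon$. This proves the claim.

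*Parts (c) and (d).* Each of $\Lambda_0(1)$, $S(1)$ and the optimal weight depends on $i$ but not on $v$, and its two values differ by at least $c\epsilon$. For large $n$, Lemma 10 bounds the distance between the two mixtures by $1/3$. Any estimator of one of these quantities therefore errs by at least $c\epsilon/2$, with probability at least $1/3$, under one of the mixtures and hence under some $P_{i,v}$. This proves (c).

An error of that size in the weight raises the loss by at least $c\epsilon^2$, while $\inf_\Omega R^\bullet\le M$. This proves (d). ■
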